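# Solving the Maximum Constraint Satisfaction Problem over the Point Algebra in $O(2.45^n)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Max-PA we are given $n$ integer variables and constraints that compare two of them by $<$, $\le$, $\ne$ or $=$, and we want to satisfy as many constraints as possible. Iwata and Yoshida solved the problem exactly in $O(2.683^n)$ time and $O(2.34^n)$ space. With the recent bound $\omega\le 9/4$ on the matrix multiplication exponent, their running time becomes $O(2.602^n)$.

Using the same bound on $\omega$, we give a deterministic algorithm that takes $O(2.45^n)$ time and $O^*(2^n)$ space. Using only the older bound $\omega<2.373$, it takes $O(2.57^n)$ time and the same space. These results hold for unweighted instances and for polynomially bounded integer weights. We replace the single split of the split-and-list technique by exponentially many splits. Each transition of the dynamic program is then handled by a split that is biased in its favor.

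**Keywords and phrases** Constraint Satisfaction Problems, Point Algebra, Exact Algorithms, Matrix Multiplication

## 1 Introduction

The point algebra of Vilain and Kautz [20] is a basic language for reasoning about time. Its variables are time points, and its constraints have the forms $(x<y)$, $(x\le y)$, $(x\ne y)$ and $(x=y)$. One can decide in polynomial time whether all constraints can be satisfied. Maximizing the number of satisfied constraints, which is called Max-PA, is NP-hard. It includes both Maximum Acyclic Subgraph and Correlation Clustering.

Dynamic programming over subsets solves Max-PA on $n$ variables in $O^*(3^n)$ time and $O^*(2^n)$ space, where $O^*$ suppresses polynomial factors. Iwata and Yoshida [11] accelerated this dynamic program with the split-and-list technique of Williams [21]. Their bounds are
$$O^*\big(3^{\frac{\min(\omega,\log 5)}{\log 6}n}\big)\ \text{time}\qquad\text{and}\qquad O^*\big(3^{\frac{2}{\log 6}n}\big)=O(2.34^n)\ \text{space}.$$
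Here $\omega$ is the matrix multiplication exponent, and logarithms are binary. At the time, the term $\log 5$ gave the better bound, $O(2.683^n)$. OpenAI has since proved $\omega\le 9/4$ in a preprint [13] (see [3, 16] for further proofs), which turns the time bound into $O(2.602^n)$. We know of no progress on the problem other than through faster matrix multiplication.

We improve the time and the space simultaneously.

| Algorithm | Time using $\omega<2.373$ | Time using $\omega\le 9/4$ | Space |
|---|---|---|---|
| Dynamic programming | $O^*(3^n)$ | $O^*(3^n)$ | $O^*(2^n)$ |
| Iwata and Yoshida [11] | $O(2.683^n)$ | $O(2.602^n)$ | $O(2.34^n)$ |
| This paper | $O(2.57^n)$ | $O(2.45^n)$ | $O^*(2^n)$ |

A transition of the dynamic program is a pair $(A,C)$ of disjoint sets, consisting of the variables below and above the current value. Iwata and Yoshida fix one set $U$ of variables and multiply by a matrix indexed by the possible sets $A\cap U$ and $C\cap U$. Most entries of this matrix are zero, because most pairs of subsets intersect, so much of the product is wasted.

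We use many sets $U$, which we call windows. A window is responsible only for those transitions in which $A$ and $C$ each occupy exactly $3/10$ of it. Its matrix is therefore smaller and denser. The price is that exponentially many windows may be needed to cover all transitions. We show that the gain exceeds this price when the window size is chosen according to $|A|$ and $|C|$.

### 1.1 Related Works

Two special cases of Max-PA can be solved in $O^*(2^n)$ time. Maximum Acyclic Subgraph admits a dynamic program that adds one variable at a time, and Correlation Clustering can be solved by fast subset convolution [6, 11]. Neither method is known to handle order constraints and equality constraints together. The parameterized complexity of minimizing the number of violated constraints was studied by Osipov, Pilipczuk and Wahlström [15].

The recently announced subexponential algorithms for 3-SAT [4, 14] are not known to extend to dense maximization problems such as Max-2-SAT; see the discussion in [1]. An instance of Max-PA may have $\Theta(n^2)$ constraints. Tan [17] obtains subexponential algorithms for several ordering problems with that many precedence constraints, but there every constraint must be satisfied.

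The split in [11] can be retuned using bounds for rectangular matrix multiplication, such as those of Uznański [18]. At the end of Section 3.2 we show that reaching our running time in this way would imply $\omega<2.17$.

Our starting point, the recurrence and its expression as a matrix product, is due to Iwata and Yoshida. Covering disjoint pairs by random separating sets, and assembling large covers as products of small ones, are ideas used by Fomin et al. [10] and by Nederlof and Węgrzycki [12]. Their covers consist of rectangles, whereas ours consist of matrix products. Random bucketing has also been combined with fast matrix multiplication in similarity search [2]. Our space reduction handles the outermost products of a bilinear algorithm one at a time, in the spirit of Björklund and Kaski [7].

### 1.2 Organization

Section 2 defines the problem and collects the facts that we use. Section 3 presents the algorithm and its analysis.

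## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a statement $P$, the value $[P]$ is $1$ if $P$ holds and $0$ otherwise.

**Max-PA**
**Input:** A set $V$ of $n$ variables and a set of $m$ constraints, each of the form $(x<y)$, $(x\le y)$, $(x\ne y)$ or $(x=y)$.
**Output:** A map $f:V\to[n]$ that satisfies the largest possible number of constraints.

Note that $m=O(n^2)$. The proofs apply unchanged when the constraints have integer weights of absolute value $n^{O(1)}$.

**Matrix multiplication.** For every $\tau>\omega$ there are integers $q\ge2$ and $r\le q^\tau$ and a bilinear algorithm with rational coefficients that multiplies $q\times q$ matrices using $r$ multiplications. Applied recursively, it multiplies $N\times N$ matrices with $O(N^\tau)$ arithmetic operations while storing $O(N^2)$ numbers. The exponent is the same over $\mathbb Q$ and $\mathbb C$. See [8, Chapter 15] for these facts. We use the bounds $\omega\le9/4$ [13] and $\omega<2.373$ [19].

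**Entropy.** For nonnegative reals $x_1,\dots,x_j$ with sum $s$, let
$$E(x_1,\dots,x_j)=\sum_i x_i\log(s/x_i),$$
where terms with $x_i=0$ are zero. This function is continuous, concave, homogeneous of degree one, and nondecreasing in each argument. It satisfies the chain rule
$$E(x,y,z)=E(x+z,y)+E(x,z).$$
We need two standard estimates [9]. If $j\le3$ and the $x_i$ are integers, then
$$(s+1)^{-3}\,2^{E(x_1,\dots,x_j)}\le\binom{s}{x_1,\dots,x_j}\le 2^{E(x_1,\dots,x_j)}.\tag{1}$$
For all reals $\ell_1,\ell_2,\ell_3$, Gibbs' inequality gives
$$E(x_1,x_2,x_3)-\sum_i\ell_ix_i\le s\log\big(2^{-\ell_1}+2^{-\ell_2}+2^{-\ell_3}\big).\tag{2}$$

## 3 Exact Algorithm

Our goal is the following result.

▶ **Theorem 1.** *Max-PA can be solved deterministically in $O(2.45^n)$ time and $O^*(2^n)$ space.*

The proof uses $\omega\le9/4$. With $\omega<2.373$ in its place, it gives $O(2.57^n)$ time and the same space.

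We begin by writing the dynamic program in terms of disjoint pairs. We then show that any cheap cover of these pairs by matrix products gives a fast algorithm, and we reduce the space of that algorithm. Finally, we construct the cover and prove the entropy inequality that bounds its cost.

### 3.1 Dynamic Programming over Disjoint Pairs

This subsection follows [11]. We have
$$[x\le y]=1-[y<x],\qquad [x\ne y]=[x<y]+[y<x],\qquad [x=y]=1-[x\ne y].$$
Hence, up to an additive constant, the number of constraints satisfied by $f$ is
$$\sum_{u,v\in V}w(u,v)\,[f(u)<f(v)]$$
for integers $w(u,v)$ with $\sum_{u,v}|w(u,v)|\le2m$. For sets $A$ and $B$, put $w(A,B)=\sum_{u\in A,v\in B}w(u,v)$.

Let $\mathrm{dp}_i(S)$ be the maximum of $\sum_{u,v\in S}w(u,v)[f(u)<f(v)]$ over all $f:S\to[i]$. Then $\mathrm{dp}_1(S)=0$. Taking $A$ to be the set of variables with value at most $i$, we get
$$\mathrm{dp}_{i+1}(S)=\max_{A\subseteq S}\{\mathrm{dp}_i(A)+w(A,S\setminus A)\}.$$
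The optimum is $\mathrm{dp}_n(V)$. Once all $n$ tables are known, an optimal assignment can be traced back in $O^*(2^n)$ time.

Fix $i$ and set $g(A)=\mathrm{dp}_i(A)+w(A,V\setminus A)$. With $C=V\setminus S$, the recurrence reads
$$\mathrm{dp}_{i+1}(V\setminus C)=\max_{A:\,A\cap C=\emptyset}\{g(A)-w(A,C)\}.\tag{3}$$
It therefore suffices to evaluate (3) for all $C\subseteq V$, given the table $g$.

### 3.2 Split-and-List with Many Splits

A *disjoint pair* on a set is an ordered pair of disjoint subsets of it.

▶ **Definition 2** (Box and Cover). A *box* on a set $V$ is a triple $(U,\mathcal R,\mathcal F)$. Here $U\subseteq V$ is the *window*, $\mathcal R$ is a nonempty family of disjoint pairs on $V\setminus U$, and $\mathcal F$ is a nonempty family of subsets of $U$. The *side* of the box is $\max(|\mathcal R|,|\mathcal F|)$. The box *covers* a disjoint pair $(A,C)$ on $V$ if
$$(A\setminus U,\,C\setminus U)\in\mathcal R,\qquad A\cap U\in\mathcal F,\qquad C\cap U\in\mathcal F.$$
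A *cover* of $V$ is a family of boxes that together cover every disjoint pair on $V$. Its *$\tau$-cost* is the sum of the $\tau$-th powers of the sides.

▶ **Lemma 3.** *Let $\tau>\omega$, $\gamma\ge2$ and $d\in\mathbb N$ be constants. If $[d]$ has a cover of $\tau$-cost at most $\gamma^d$, then Max-PA can be solved deterministically in $O^*(\gamma^n)$ time.*

**Proof.** The given cover has constant size and is built into the algorithm. After adding fewer than $d$ unconstrained variables, we divide $V$ into $n/d$ groups of size $d$ and place a copy of the cover on each group.

A choice of one box for each group defines a box on $V$. Its window is the union of the chosen windows. A member of its family $\mathcal F$ is a union of one member from each of the chosen families, and $\mathcal R$ is formed in the same way, componentwise. This box covers $(A,C)$ if each chosen box covers the restriction of $(A,C)$ to its group. Its side is at most the product of the chosen sides.

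These boxes thus form a cover of $V$ of $\tau$-cost at most $\gamma^n$. In particular, there are at most $\gamma^n$ of them. We enumerate them without storing the cover. A member of $\mathcal R$ or $\mathcal F$ can be computed from its index in polynomial time.

We encode maxima as leading digits, as in [22]. Choose an integer $t=2^{O(n)}$ with $t>(2\gamma)^n$, and initialize $\sigma(C)=0$ for all $C\subseteq V$. For each box $(U,\mathcal R,\mathcal F)$, define matrices $X$ and $Y$ by
$$\begin{aligned}
X_{(A_0,C_0),\,A_1}&=t^{\,g(A_0\cup A_1)-w(A_0\cup A_1,\,C_0)},\\
Y_{A_1,\,C_1}&=[A_1\cap C_1=\emptyset]\;t^{-w(A_1,C_1)},
\end{aligned}$$
where $(A_0,C_0)\in\mathcal R$ and $A_1,C_1\in\mathcal F$. Compute $XY$, and for each of its entries perform the update
$$\sigma(C_0\cup C_1)\leftarrow\sigma(C_0\cup C_1)+t^{-w(A_0,C_1)}\,(XY)_{(A_0,C_0),\,C_1}.\tag{4}$$

For $A=A_0\cup A_1$ and $C=C_0\cup C_1$, we have
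$$w(A,C)=w(A,C_0)+w(A_1,C_1)+w(A_0,C_1).$$
So the box adds $t^{g(A)-w(A,C)}$ to $\sigma(C)$ once for each disjoint pair $(A,C)$ that it covers, and it adds nothing else.

After all boxes have been processed, $\sigma(C)$ is a sum of at most $(2\gamma)^n<t$ such powers, and every $A$ disjoint from $C$ contributes at least once. Therefore $\lfloor\log_t\sigma(C)\rfloor$ equals the maximum in (3).

A box of side $N$ needs $O^*(N^\tau)$ arithmetic operations, which gives $O^*(\gamma^n)$ in total. It remains to bound the size of the numbers. All exponents of $t$ have absolute value $O(m)$, and the recursive matrix multiplication has depth $O(n)$. Let $\Delta$ be a common denominator of the coefficients of the bilinear algorithm. Then all numbers have a common denominator $t^{O(m)}\Delta^{O(n)}$ and absolute value at most $t^{O(m)}2^{O(n)}$. Each operation thus takes polynomial time. ◀

The matrix product in [11] corresponds to a cover by a single box. If its window has size $u$, the product has dimensions $3^{n-u}\times2^u\times2^u$.

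Suppose that general products of this shape had rank at most $2.45^n$. The rank is at least $3^{n-u}2^u$, the number of entries of $X$, so $u\ge0.499n$. The volume $3^{n-u}4^u$ is then at least $3.46^n$. Since the rank is at least the volume raised to the power $\omega/3$ [8, Chapter 15], we would get
$$\omega\le\frac{3\log2.45}{\log3.46}<2.17.$$

### 3.3 Reducing the Space

Our matrices may have more than $2^n$ entries. However, we never need to store them.

▶ **Lemma 4.** *In the setting of Lemma 3, suppose also that $\tau\ge9/4$ and that every box of the given cover has side at most $2^{9d/16}$. Then the same running time can be achieved with $O^*(2^n)$ space.*

**Proof.** The tables $\mathrm{dp}_i$, $g$ and $\sigma$ occupy $O^*(2^n)$ space. Consider a box on $V$. Its side $N$ is at most $2^{9n/16}$. Any entry of $X$ or $Y$ can be recomputed from the table $g$ in polynomial time.

Take a bilinear algorithm for $q\times q$ matrices with $r\le q^\tau$ multiplications. Pad $X$ and $Y$ with zeros to order $q^s$, where $N\le q^s<qN$, and let $j=\lceil s/9\rceil$. Regard both matrices as $q^j\times q^j$ arrays of blocks of order $q^{s-j}$.

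Unfolding $j$ levels of the recursion gives $r^j$ block products. Each multiplies a linear combination of the blocks of $X$ by a linear combination of the blocks of $Y$. Every block of $XY$ is a linear combination of these products. Each coefficient is a product of $j$ coefficients of the original algorithm, so it can be computed in polynomial time.

We handle the $r^j$ products one at a time, as follows.

- Form the two linear combinations by generating all entries of $X$ and $Y$.
- Multiply the two resulting blocks recursively.
- Run through all positions of $XY$, and apply (4) with the contribution of this product in place of the entry of $XY$.

Since (4) is linear in $XY$, the final table $\sigma$ is unchanged. The number of operations is
$$O^*\big(r^j(q^{2s}+q^{(s-j)\tau})\big)=O^*\big(N^{2+\tau/9}+N^\tau\big)=O^*(N^\tau),$$
because $\tau\ge9/4$. Apart from the tables, we store $O(q^{2(s-j)})=O(N^{16/9})=O(2^n)$ numbers. ◀

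### 3.4 Choosing the Windows

We use windows of size $10k$ that contain $3k$ elements of $A$, $3k$ elements of $C$, and $4k$ other elements. Define
$$\eta=E(3,7)=8.8129\ldots,\qquad \Gamma=E(3,4,3)-\tfrac54\eta=4.6933\ldots.$$
Such a window leads to boxes of side about $2^{\eta k}$. As the next proof shows, it saves a factor of about $2^{\Gamma k}$ over enumeration, provided that there are enough pairs outside the window to fill the rows of a box. The following lemma says that a suitable $k$ always exists. We prove it in Section 3.5.

▶ **Lemma 5.** *Let $a,b,c\ge0$ and $d=a+b+c$. There is a real number $\kappa$ with $0\le\kappa\le\min(a/3,\,b/4,\,c/3,\,d/16)$ such that*
$$E(a-3\kappa,\;b-4\kappa,\;c-3\kappa)\ge\eta\kappa\tag{5}$$
*and*
$$E(a,b,c)-\Gamma\kappa\le d\log2.449.\tag{6}$$

▶ **Lemma 6.** *For every $d\ge2$, the set $[d]$ has a cover of $\frac94$-cost at most $d^{O(1)}2.449^d$ in which every side is at most $2^{0.551d}$.*

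**Proof.** Fix nonnegative integers $a,b,c$ with sum $d$. There are $O(d^2)$ choices, so it suffices to cover the disjoint pairs with $|A|=a$ and $|C|=c$. Take $\kappa$ from Lemma 5, let $k=\lfloor\kappa\rfloor$, and put
$$T=\binom{d}{a,b,c},\qquad Q=\binom{10k}{3k,4k,3k},$$
$$R=\binom{d-10k}{a-3k,\,b-4k,\,c-3k},\qquad N=\binom{10k}{3k}.$$
By (1), (5) and the monotonicity of $E$,
$$N\le2^{\eta k}\le2^{E(a-3k,\,b-4k,\,c-3k)}\le(d+1)^3R.\tag{7}$$
Also, $N\le2^{\eta d/16}\le2^{0.551d}$.

Say that a set $U$ of size $10k$ *fits* $(A,C)$ if $|A\cap U|=|C\cap U|=3k$. Each such $U$ fits exactly $QR$ of our $T$ pairs. The permutations of $[d]$ act transitively on these pairs, so a uniformly random $U$ fits any given pair with probability $p=QR/T$.

If we draw $\lceil2d/p\rceil$ independent sets, a given pair is fitted by none of them with probability at most $e^{-2d}<3^{-d}$. By the union bound, there is a family of at most $3dT/(QR)$ windows such that every pair is fitted by one of them.

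For each window $U$ in this family, let $\mathcal F$ consist of its $N$ subsets of size $3k$. There are $R$ disjoint pairs on $[d]\setminus U$ with sizes $a-3k$ and $c-3k$. Divide them into $\lceil R/N\rceil$ families $\mathcal R$ of size at most $N$, and make a box $(U,\mathcal R,\mathcal F)$ for each. These boxes have side $N$, and they cover all pairs that $U$ fits.

By (7), we have $\lceil R/N\rceil\le d^{O(1)}R/N$. The total $\frac94$-cost is therefore at most
$$d^{O(1)}\cdot\frac{T}{QR}\cdot\frac RN\cdot N^{9/4}
=d^{O(1)}\,\frac{T\,N^{5/4}}{Q}
\le d^{O(1)}\,2^{E(a,b,c)-\Gamma k},$$
where the last step uses (1). Since $k>\kappa-1$, inequality (6) completes the proof. ◀

**Proof of Theorem 1.** For any $\tau\ge9/4$, the cover of Lemma 6 has $\tau$-cost at most
$$d^{O(1)}\big(2.449\cdot2^{0.551(\tau-9/4)}\big)^d.$$
Take $\tau=2.2501>\omega$. The base in parentheses is less than $2.4492$, so the cost is at most $2.4495^d$ for a sufficiently large constant $d$. Since $0.551<9/16$, Lemmas 3 and 4 give $O^*(2.4495^n)=O(2.45^n)$ time and $O^*(2^n)$ space.

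If we use only $\omega<2.373$, we take $\tau=2.373$. The base is then less than $2.568$, and the same argument gives $O(2.57^n)$ time. ◀

### 3.5 Proof of the Entropy Inequality

**Proof of Lemma 5.** By symmetry, assume $a\ge c$. Let $\kappa_0=\min(a/3,b/4,c/3,d/16)$, and let $\kappa$ be the largest number in $[0,\kappa_0]$ that satisfies (5). It exists because (5) holds at $0$ and $E$ is continuous. We verify (6), using $\Gamma>4.693$ and $\eta<8.813$.

*Case 1: $\kappa$ equals $a/3$, $b/4$ or $c/3$.* Then $\kappa$ is at least a quarter of one of $a,b,c$. Apply (2) with $\ell_i=\Gamma/4$ in that coordinate and $\ell_i=0$ in the other two. This gives
$$E(a,b,c)-\Gamma\kappa\le d\log\big(2+2^{-\Gamma/4}\big)\le d\log2.444.$$

*Case 2: $\kappa=d/16$.* Since $E(a,b,c)\le d\log3$, we get
$$E(a,b,c)-\Gamma\kappa\le d\log\big(3\cdot2^{-\Gamma/16}\big)\le d\log2.4481.$$

*Case 3: $\kappa<\kappa_0$.* Put $(x,y,z)=(a-3\kappa,\,b-4\kappa,\,c-3\kappa)$, so that $x\ge z$. By continuity and the maximality of $\kappa$, (5) holds with equality. The chain rule then gives
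$$\eta\kappa=E(x+z,y)+E(x,z).\tag{8}$$

We bound both terms from below by linear forms. If a linear form is at most $E$ at two vectors, then by concavity and homogeneity it is at most $E$ on the cone that they generate. We have $E(1,0)=E(0,1)=0$, $E(1,1)=2$, and
$$E(15,1)>5.396,\qquad E(7,1)>4.348,\qquad E(2,1)>2.754.$$
Checking the generators yields the following bounds.

| Generators of the cone | Lower bound on $E(\alpha,\beta)$ |
|---|---|
| $(1,0),\ (15,1)$ | $5.396\,\beta$ |
| $(15,1),\ (7,1)$ | $0.131\,\alpha+3.431\,\beta$ |
| $(7,1),\ (2,1)$ | $0.319\,\alpha+2.115\,\beta$ |
| $(2,1),\ (0,1)$ | $1.377\,\alpha$ |
| $(1,0),\ (2,1)$ | $2.754\,\beta$ |
| $(2,1),\ (1,1)$ | $0.754\,\alpha+1.246\,\beta$ |

The first four cones cover the nonnegative quadrant, so one of them contains $(x+z,y)$. Since $x\ge z$, one of the last two contains $(x,z)$. Adding the two corresponding bounds in (8), we obtain
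$$\eta\kappa\ge\lambda_1x+\lambda_2y+\lambda_3z,$$
where $(\lambda_1,\lambda_2,\lambda_3)$ is one of the eight vectors listed below. Substituting for $x,y,z$ gives
$$\kappa\ge\frac{\lambda_1a+\lambda_2b+\lambda_3c}{D},\qquad\text{where } D=8.813+3\lambda_1+4\lambda_2+3\lambda_3.$$
Now (2), with $\ell_i=4.693\,\lambda_i/D$, shows that
$$E(a,b,c)-\Gamma\kappa\le d\log Z,\qquad\text{where } Z=\sum_{i=1}^3 2^{-4.693\,\lambda_i/D}.$$

| $(\lambda_1,\lambda_2,\lambda_3)$ | $D$ | $Z$, rounded up |
|---|---|---|
| $(0,\ 5.396,\ 2.754)$ | $38.659$ | $2.4283$ |
| $(0.131,\ 3.431,\ 2.885)$ | $31.585$ | $2.4319$ |
| $(0.319,\ 2.115,\ 3.073)$ | $27.449$ | $2.4360$ |
| $(1.377,\ 0,\ 4.131)$ | $25.337$ | $2.4264$ |
| $(0.754,\ 5.396,\ 1.246)$ | $36.397$ | $2.4469$ |
| $(0.885,\ 3.431,\ 1.377)$ | $29.323$ | $2.4483$ |
| $(1.073,\ 2.115,\ 1.565)$ | $25.187$ | $2.4486$ |
| $(2.131,\ 0,\ 2.623)$ | $23.075$ | $2.4315$ |

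In every row $Z<2.449$, which proves (6). ◀
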